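\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwProcedure}{Procedure}
\SetKwInput{KwOutput}{Output}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The worst-case price of marginal coverage\\ in conformal quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal quantile regression adjusts black-box quantile estimates so as to guarantee marginal coverage. We determine how much accuracy this guarantee must cost, in the worst case and over all possible methods. The response is bounded, and its conditional density is at most $b$ everywhere and at least $a$ near the two target quantiles. The black box is given, its band is neither too narrow nor too close to the limits of the response range, its error is $\eps \to 0$, and there are $m \gg \eps^{-2}$ calibration points. Let $\rho=(b-a)/(b+a)$. For continuous covariates, we prove that every valid method asymptotically multiplies the mean squared error of the quantile estimates by at least $1/(1-\rho^2)$. The additive method of Romano et al.~(2019) attains this constant. The two rescaled variants with which Sesia and Cand\`es~(2019) compared it lose a further factor, when their weights are bounded away from zero and are not nearly constant. For covariates uniform on $N$ values, the optimal constant is the same if $N \gg m\eps$, but it falls to $1+\rho^2<2$ if $m\eps^2 \ll N \ll m\eps$, and to zero if $N \ll m\eps^2$. For the absolute error, the three constants are $1+b/a$, $2$ and $0$.
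\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Suppose that we hold estimates $\ell(x)$ and $u(x)$ of the conditional quantiles $q_{\alpha/2}(x)$ and $q_{1-\alpha/2}(x)$ of a response $Y \in \reals$ given covariates $X=x \in \reals^d$. We also have $m$ fresh observations $\{(X_i,Y_i)\}_{i=1}^m$, and we want to turn the estimates into a prediction interval $\hat C$. Call a method \textit{valid} if
\begin{align} \label{eq:valid}
  \P\big[Y_{m+1} \in \hat C(X_{m+1})\big] \geq 1-\alpha
\end{align}
whenever the $m+1$ points are exchangeable. Conformal inference~\cite{vovk,lei} supplies many valid methods. Among them we would like one that stays close to the oracle band
\begin{align*}
  C^{\mathrm{oracle}}(x) = [q_{\alpha/2}(x), q_{1-\alpha/2}(x)].
\end{align*}

Sesia and Cand\`es~\cite{sesia} studied three methods: CQR~\cite{romano}, CQR-m~\cite{kivaranovic} and CQR-r. They proved that, under a regularity condition, all three converge to the oracle if the black box that produced $\ell$ and $u$ is consistent. Their theorem does not distinguish between the methods, although their experiments favor CQR. Later work~\cite{yao,isaev} bounds the error of CQR by a multiple of the black-box error plus a sampling term of order $m^{-1/2}$. For a flexible black box the first term usually dominates, so that the multiple is what matters.

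This paper finds the smallest multiple that any valid method can achieve, under the assumptions of Section~\ref{sec:theory}. With continuous covariates it is strictly larger than one, however many calibration points are available, and CQR attains it. With discrete covariates there is a range of sample sizes in which the multiple is still larger than one, but a different method improves on CQR.

\subsection{Conformal quantile regression}

We treat $\ell$ and $u$ as fixed functions, which amounts to conditioning on the training data. Any band can be described by how far it moves each endpoint outward:
\begin{align*}
  C_s(x) = [\ell(x) - s(x,-),\; u(x) + s(x,+)].
\end{align*}
We call $s$ a \textit{shift}. It is a function of $z=(x,\sigma)$, where $\sigma \in \{-,+\}$ indicates the side. The shift of the oracle is the error of the black box:
\begin{align*}
  \theta(x,-) = \ell(x) - q_{\alpha/2}(x), \qquad \theta(x,+) = q_{1-\alpha/2}(x) - u(x).
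\end{align*}
For a function $g$ of $z$, write $\av{g} = \frac12 \E[g(X,-)+g(X,+)]$ and $\|g\|_p = \av{|g|^p}^{1/p}$.

Let $Y^- = \ell(X)-Y$ and $Y^+ = Y-u(X)$. Given an initial shift $s_0$ and positive weights $w$, define the conformity scores
\begin{align} \label{eq:score}
  E_i = \max_{\sigma \in \{-,+\}} \frac{Y_i^\sigma - s_0(X_i,\sigma)}{w(X_i,\sigma)}.
\end{align}
From $n$ such scores, let $\hat t$ be the $\lceil (1-\alpha)(n+1)\rceil$-th smallest, or $+\infty$ if this rank exceeds $n$. The band with shift $s_0+\hat t w$ is valid, by the usual split-conformal argument~\cite{lei,romano}. Crossed endpoints are exchanged, which neither lowers the coverage nor increases the losses defined below.

The three methods compared in~\cite{sesia} take $n=m$ and $s_0=0$, and differ only in their weights. CQR uses $w=1$ and CQR-r uses $w=u-\ell$. CQR-m uses the distance from the corresponding endpoint to an estimate of the conditional median.

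\section{Theoretical analysis} \label{sec:theory}

Fix $\alpha \in (0,1/2)$, $0<a<b$, $0<r \leq \alpha/(16b)$, $B<\infty$ and $p \in \{1,2\}$. Put
\begin{align*}
  \kappa = \frac ba, \qquad \rho = \frac{b-a}{b+a}, \qquad \text{so that} \qquad \frac{1}{1-\rho^2} = \frac{(1+\kappa)^2}{4\kappa}.
\end{align*}
Throughout, the black box satisfies
\begin{align} \label{eq:room}
  u(x)-\ell(x) \geq 2/b, \qquad [\ell(x)-1/a,\, u(x)+1/a] \subseteq [-B,B], \qquad \text{for all } x.
\end{align}
This leaves room for the distributions in our lower bounds. For comparison, under Assumption~\ref{as:reg} below the oracle band has width at least $(1-\alpha)/b$.

\begin{assumption}[sampling] \label{as:iid}
The $m+1$ observations are independent with common law $P$. The covariate law $P_X$ is given, and it is either uniform on $N$ points or nonatomic. In the second case we set $N=\infty$.
\end{assumption}

\begin{assumption}[regularity] \label{as:reg}
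For every $x$, the law of $Y$ given $X=x$ has a density supported in $[-B,B]$. This density is at most $b$ everywhere, and at least $a$ within distance $r$ of $q_{\alpha/2}(x)$ and of $q_{1-\alpha/2}(x)$.
\end{assumption}

\begin{assumption}[accuracy] \label{as:acc}
The error of the black box satisfies $\|\theta\|_p \leq \eps$.
\end{assumption}

Apart from the bounded support, Assumption~\ref{as:reg} is the density condition of~\cite{isaev}. For $p=2$, Assumption~\ref{as:acc} bounds the quantity that is assumed to vanish in~\cite{sesia}.

Let $\mathcal P_p(\eps)$ be the set of laws $P$ satisfying Assumptions~\ref{as:iid}--\ref{as:acc}. A method is any rule, possibly randomized, that returns an interval with ordered endpoints at each $x$. It may depend on the black box, on $P_X$, on $\eps$ and on all the constants above. If $\hat s$ is its shift, define
\begin{align*}
  R_p(\hat C) = \sup_{P \in \mathcal P_p(\eps)} \E \|\hat s - \theta\|_p^p,
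  \qquad
  R_p^* = \inf_{\hat C \text{ valid}} R_p(\hat C).
\end{align*}
Returning the black box unchanged has risk at most $\eps^p$. Hence any excess of $R_p^*/\eps^p$ over one is due to the requirement~\eqref{eq:valid}.

We take limits along sequences with
\begin{align} \label{eq:limit}
  \eps \to 0, \qquad m\eps^2 \to \infty.
\end{align}
The black box, $P_X$ and $N$ may vary along the sequence, and $A \ll A'$ means $A/A' \to 0$.

\begin{theorem} \label{thm:minimax}
Under Assumptions~\ref{as:iid}--\ref{as:acc} and conditions~\eqref{eq:room}--\eqref{eq:limit}, the minimax risk of valid methods has the following limits.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cl|c|c}
\hline
 & Number of covariate values & $\lim R_2^*/\eps^2$ & $\lim R_1^*/\eps$ \\
\hline
(i) & $N \ll m\eps^2$ & $0$ & $0$ \\
(ii) & $m\eps^2 \ll N \ll m\eps$ & $1+\rho^2$ & $2$ \\
(iii) & $N \gg m\eps$, including $N=\infty$ & $1/(1-\rho^2)$ & $1+\kappa$ \\
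\hline
\end{tabular}
\end{center}
The limits are the same if~\eqref{eq:valid} is required only for i.i.d.\ data from laws in $\mathcal P_p(\eps)$. For $p=1$, they are also the same if the loss is half the Lebesgue measure of $\hat C(X_{m+1}) \,\triangle\, C^{\mathrm{oracle}}(X_{m+1})$.
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}. The last statement concerns the symmetric difference, which is the loss used in~\cite{sesia}.

The two thresholds have a simple meaning. Each covariate value is observed about $m/N$ times. Locating its quantiles to accuracy $\eps$ takes about $\eps^{-2}$ observations, so in regime~(i) the black box can be discarded. Learning how much coverage a shift of size $\eps$ buys takes only about $\eps^{-1}$ observations. In regime~(ii) a method therefore knows where coverage is cheap, but not where the black box is wrong. In regime~(iii) it knows neither.

The closest earlier result is due to Isaev et al.~\cite[Proposition~1]{isaev}. If both quantile estimates have $L^p$ error at most $\eps$, they bound the $L^p$ error in the \textit{length} of the CQR interval by $2(1+\kappa)\eps+O(m^{-1/2})$ with high probability. Their bound holds for all $p\in[1,\infty]$ and does not need a bounded response. The error in length is at most $2\|\hat s-\theta\|_p$, so in our setting Theorem~\ref{thm:scores} below replaces $1+\kappa$ by $(1+\kappa)/(2\sqrt\kappa)$ for the root mean squared error. For $p=1$ our upper bound in regime~(iii) is essentially theirs, and our contribution is the matching lower bound.

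The lower bounds in~\cite{isaev,areces} concern the sampling error in calibrating a fixed score. Those in~\cite{barber} concern conditional coverage, and those in~\cite{gui} concern a long-run coverage constraint in online prediction. Theorem~\ref{thm:minimax} asks only for marginal coverage, and for $N=\infty$ the cost persists however fast $m$ grows. The formulation, in which one knows only a pilot estimate and a bound on its error, is borrowed from the structure-agnostic theory of functional estimation~\cite{balakrishnan}. A transition governed by the number of covariate values was found by Lee and Barber~\cite{lee} for distribution-free inference on a conditional mean.

\section{Comparison of methods} \label{sec:comparison}

\subsection{Additive and rescaled conformity scores}

The next result gives the worst-case squared error of each weighted score, for each black box. Define
\begin{align*}
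  \Lambda(w) = \sup_{a \leq f \leq b} \frac{\av{f^2}\av{w^2}}{\av{fw}^2},
\end{align*}
where the supremum is over measurable functions $f$ of $z$.

\begin{theorem} \label{thm:scores}
Under the assumptions of Theorem~\ref{thm:minimax}, let $\hat C^w$ use the scores~\eqref{eq:score} with $n=m$, $s_0=0$ and $w_0 \leq w \leq 1/w_0$, for a fixed $w_0 \in (0,1]$. Then
\begin{align*}
  R_2(\hat C^w)/\eps^2 = \Lambda(w)+o(1).
\end{align*}
If in addition $N \to \infty$ or $N=\infty$, then
\begin{align*}
  \frac{R_2(\hat C^{\mathrm{CQR}})}{\eps^2} \to \frac{1}{1-\rho^2}, \qquad
  \frac{R_1(\hat C^{\mathrm{CQR}})}{\eps} \to 1+\kappa, \qquad
  \frac{R_2(\hat C^w)}{R_2(\hat C^{\mathrm{CQR}})} \geq \frac{\av{w^2}}{\av{w}^2} - o(1).
\end{align*}
\end{theorem}

Thus CQR is asymptotically minimax among all valid methods in regime~(iii), for both losses, without knowing $a$, $b$ or $\eps$. The condition on $w$ holds for CQR-r by~\eqref{eq:room}. It holds for CQR-m if the estimated median stays a fixed distance inside the band. The worst-case squared error of either variant exceeds that of CQR by a factor of at least one plus the squared coefficient of variation of its weights. The three methods have the same limit in~\cite{sesia}, but they are therefore not equivalent at the scale of the black-box error.

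\subsection{A better method for discrete covariates}

The constants of CQR are unbounded in $\kappa$, whereas the optimal constants in regime~(ii) never exceed $2$. For $\kappa=100$, for example, the factor for squared error is about $25.5$ for CQR and $1.96$ for the best method. The improvement rests on the following lemma. One should think of $G_z(s)$ as the coverage gained by shifting the endpoint $z$ by $s$, and of $c$ as the average gain that is needed.

\begin{lemma} \label{lem:prox}
Let $N<\infty$ and $c \geq 0$. For each $z$, let $G_z:\reals\to\reals$ vanish at zero and have all difference quotients in $[a,b]$. Then there exist $\lambda \in [0,4c/a^2]$ and random variables $S_z \in [-2b\lambda,2b\lambda]$ such that $\av{\E G(S)}=c$ and
\begin{align} \label{eq:key}
  \E(S_z-\vartheta)^2 + 2\lambda\big[G_z(\vartheta) - \E G_z(S_z)\big] \leq (1+\rho^2)\vartheta^2
  \qquad \text{for all } z \text{ and all } \vartheta\in\reals.
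\end{align}
\end{lemma}

Here and below, $G(s)$ denotes the function $z \mapsto G_z(s(z))$. Averaging~\eqref{eq:key} shows that one random shift has squared error at most $(1+\rho^2)\|\theta\|_2^2$ simultaneously for all $\theta$ with $\av{G(\theta)}=c$. The ceiling of $2$ is reminiscent of the perception--distortion tradeoff~\cite{blau}, where a draw from the posterior matches a marginal law at twice the Bayes risk. Here no prior is available.

Algorithm~\ref{alg} estimates $G$ and $c$ on half of the data and restores exact validity on the other half. It attains the limits in regimes~(i) and~(ii) of Theorem~\ref{thm:minimax}.

\begin{algorithm}[!htb]
\SetAlgoLined
\KwInput{data $\{(X_i,Y_i)\}_{i=1}^m$; black box $(\ell,u)$; constants $\alpha,a,b,\eps,N,p$.}
\KwProcedure{}
using only the first $n=\lfloor m/2\rfloor$ observations, compute a shift $s_0$ as follows\;
\uIf{regime \normalfont{(i)}}{
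  let $s_0(x,\sigma)$ be the empirical $(1-\alpha/2)$-quantile of $\{Y_i^\sigma : X_i=x\}$\;
}
\uElseIf{regime \normalfont{(ii)} and $p=1$}{
  let $s_0$ minimize $\|s\|_1$ among shifts $s \geq 0$ whose band misses at most $\alpha n$ points\;
}
\ElseIf{regime \normalfont{(ii)} and $p=2$}{
  set $\delta=(N/(m\eps))^{1/3}$ and divide $\reals$ into bins $I=(j\delta\eps,(j+1)\delta\eps]$, $j \in \mathbb Z$\;
  on each bin $I$, let $\hat g_{(x,\sigma)}$ equal $\frac{N}{n\delta\eps}\#\{i: X_i=x,\,Y_i^\sigma\in I\}$, clipped to $[a,b]$\;
  set $\hat G_z(s)=\int_0^s \hat g_z$\;
  set $\tilde c=\frac{1}{2n}\#\{i: Y_i\notin[\ell(X_i),u(X_i)]\}-\frac\alpha2$, and let $\hat c$ be $\tilde c$ clipped to $[0,b\eps]$\;
  apply Lemma~\ref{lem:prox} to $(\hat G,\hat c)$, and let $s_0(z)$ be a fresh copy of $S_z$ for each new point\;
}
set $s_0=0$ wherever it is undefined\;
compute $\hat t$ from the scores~\eqref{eq:score}, with $w=1$, on the remaining $m-n$ observations\;
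\KwOutput{the band with shift $s_0+\max\{\hat t,0\}$.}
\caption{Two-stage conformal quantile regression}
\label{alg}
\end{algorithm}

\section{Conclusion}

The analysis of Sesia and Cand\`es~\cite{sesia} shows that conformalization preserves the consistency of a black box, and later bounds~\cite{yao,isaev} show that it preserves rates slower than $m^{-1/2}$. Under our assumptions it cannot preserve the leading constant in regimes~(ii) and~(iii), and neither can any other method with marginal coverage. For continuous covariates the additive correction of~\cite{romano} loses as little as possible. This supports the preference for CQR expressed in~\cite{sesia}, although our criterion is the distance to the oracle and their experiments measure average width.

Our lower bounds are worst cases over distributions for a given black box, and they do not describe the typical errors of a particular learning algorithm. The least favorable densities vary on the scale $\eps$, so the constants and thresholds may change under smoothness assumptions. We have not determined the constants on the boundaries $N \asymp m\eps^2$ and $N \asymp m\eps$.

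\appendix
\section{Proofs} \label{sec:proofs}

\subsection{Preliminaries}

The letter $C$ denotes constants that do not depend on $m$, $\eps$, $N$, the black box or $P$. All statements hold far enough along the sequence~\eqref{eq:limit}, on which $m^{-1/2}=o(\eps)$. We write $y_+$ and $y_-$ for the positive and negative parts of $y$, and we put
\begin{align*}
  h = \frac{2ab}{a+b} = (1+\rho)a = (1-\rho)b.
\end{align*}
A \textit{cell} is one of the $N$ covariate values. If $P_X$ is nonatomic, we instead partition the covariate space into finitely many cells of equal probability, and let $N$ denote their number. We are free to choose this number so that $N \gg m$.

For $z=(x,\sigma)$, define
\begin{align*}
  D_z(s) = \alpha/2 - \P[Y^\sigma > s \mid X=x].
\end{align*}
By Assumption~\ref{as:reg}, $D_z$ is nondecreasing and $b$-Lipschitz, vanishes at $\theta(z)$, and has slope at least $a$ on $[\theta(z)-r,\theta(z)+r]$. For a shift $s$, let
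\begin{align*}
  \Delta(s) = \P[Y^- \leq s(X,-),\, Y^+ \leq s(X,+)] - (1-\alpha).
\end{align*}
By inclusion--exclusion, $\Delta(s)-2\av{D(s)}$ is the probability that both inequalities fail. This can happen only where the endpoints cross. Since the oracle width is at least $(1-\alpha)/b>2r$, crossing requires $|s-\theta|>r$ on one side. Hence
\begin{align} \label{eq:coverage}
  0 \leq \Delta(s)-2\av{D(s)} \leq 2\av{\mathbf 1\{|s-\theta|>r\}},
\end{align}
with equality on the left if the endpoints never cross.

\begin{lemma} \label{lem:cal}
Suppose $|s_0|\leq 2B$, $\|s_0-\theta\|_1\leq r/8$ and $w_0\leq w\leq 1/w_0$. Let $\hat t$ be computed from $n \geq 1/\alpha$ independent scores~\eqref{eq:score}. Put $\psi(t)=\Delta(s_0+tw)$ and $t_0=rw_0/2$. Then $\psi$ has slope at least $2aw_0(1-4\|s_0-\theta\|_1/r)$ on $[-t_0,t_0]$. Moreover, for $|t|\leq t_0/2$,
\begin{align*}
  \big(\E(\hat t-t)^2\big)^{1/2} \leq C\big(|\psi(t)|+n^{-1/2}\big), \qquad
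  \big(\E\,\hat t_+^{\,2}\big)^{1/2} \leq C\big(\av{D(s_0)}_- + n^{-1/2}\big).
\end{align*}
\end{lemma}

\begin{proof}
By Markov's inequality, the set of $x$ at which $|s_0-\theta|\leq r/2$ on both sides has probability at least $1-4\|s_0-\theta\|_1/r\geq 1/2$. At such an $x$, the conditional coverage of $s_0+tw$ has slope at least $2aw_0$ for $|t|\leq t_0$. At any other $x$ it is nondecreasing. This proves the first claim.

Since $\psi$ is nondecreasing and $|\hat t|\leq 4B/w_0$, it follows that
\begin{align*}
  (\hat t-t)_\pm \leq C\big(\psi(\hat t)-\psi(t)\big)_\pm \qquad \text{for } |t|\leq t_0/2.
\end{align*}
The scores have the continuous distribution function $1-\alpha+\psi$. Therefore $1-\alpha+\psi(\hat t)$ has the $\mathrm{Beta}(k,n+1-k)$ law with $k=\lceil(1-\alpha)(n+1)\rceil$, and $\E\psi(\hat t)^2\leq C/n$. Both bounds follow. For the second we take $t=0$ and use $\psi(0)\geq 2\av{D(s_0)}$.
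\end{proof}

\paragraph{A family of distributions.}
Given a function $\theta$ with $|\theta|\leq r$ and \textit{profiles} $g_z:[-2r,2r]\to[a,b]$, we construct a conditional law of $Y$. On each side $z=(x,\sigma)$, in the coordinate $Y^\sigma$, the density is
\begin{itemize}
\item equal to $g_z$ on $[-2r,2r]$;
\item constant on the outer piece $(2r,1/a]$, with mass $\alpha/2-\int_{\theta(z)}^{2r}g_z$;
\item constant on the inner piece $[-1/b,-2r)$, with mass $(1-\alpha)/2-\int_{-2r}^{\theta(z)}g_z$.
\end{itemize}
Each side receives mass $1/2$. By~\eqref{eq:room}, the two sides do not overlap and lie in $[-B,B]$. Both integrals are at most $3rb\leq 3\alpha/16$, so the outer mass is in $[5\alpha/16,\alpha/2]$ and the inner mass is in $[1/8,1/2]$. Since $2r\leq 1/(16b)$, the outer density is at most $a$ and the inner density is at most $b$. Both are bounded away from zero.

Thus Assumption~\ref{as:reg} holds and the oracle shift is $\theta$. Furthermore, $D_z(s)=\int_{\theta(z)}^s g_z$ for $|s|\leq 2r$, and $D_z$ has slope at most $a$ for $s>2r$.

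\subsection{Proof of the lower bounds in Theorem~\ref{thm:minimax}}

We combine an argument in the style of Assouad's lemma~\cite[Chapter~2]{tsybakov} with a Lagrange multiplier for the coverage constraint. Each cell will have one of two types, $j\in\{0,1\}$. A cell of type $j$ uses the construction above with the same value $\theta_j$ and profile $g_j$ on both sides.

The types have fixed probabilities $\pi_0,\pi_1>0$. The values $\theta_0\leq0<\theta_1$ are fixed multiples of $\eps$, with $\pi_0|\theta_0|^p+\pi_1|\theta_1|^p=\eps^p$. Both profiles equal $a$ except where stated otherwise, and always outside $[0,\theta_1]$. Let $D^j$ be the function $D_z$ for type $j$, and let $\bar D=\pi_0D^0+\pi_1D^1$. We omit the index $z$ because every inequality below holds for all $z$.

\begin{lemma} \label{lem:types}
Suppose that either $N\gg m\eps$, or $g_0=g_1$ and $N\gg m\eps^2$. Suppose also that, for some $\lambda\geq0$ and a constant $\Gamma$, the functions $L_j(s)=|s-\theta_j|^p-\lambda D^j(s)$ satisfy
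\begin{align} \label{eq:lagrange}
  L_j(s)\geq -C\eps^p, \qquad \pi_0L_0(s)+\pi_1L_1(s)\geq\Gamma\eps^p, \qquad\text{for all } s.
\end{align}
Fix $\eta>0$, and let $\mathcal Q$ be the set of laws in $\mathcal P_p((1+\eta)\eps)$ obtained by assigning types to the cells. Then any method satisfying~\eqref{eq:valid} on $\mathcal Q$ has maximal risk over $\mathcal Q$ at least $(\Gamma-o(1))\eps^p$.
\end{lemma}

\begin{proof}
Let $\tilde L_j=\min\{L_j,M\eps^p\}$. If the constant $M$ is large enough, \eqref{eq:lagrange} gives
\begin{align*}
  |\tilde L_j|\leq M\eps^p, \qquad \pi_0\tilde L_0+\pi_1\tilde L_1\geq\Gamma\eps^p.
\end{align*}
Draw the types of the cells independently, and write $J(x)$ for the type at $x$. Since $N\to\infty$, the resulting law belongs to $\mathcal Q$ with probability $1-o(1)$. For a law in $\mathcal Q$, \eqref{eq:valid} and the equality case of~\eqref{eq:coverage} give $\E\av{D(\hat s)}\geq0$. Therefore
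\begin{align*}
  \E\|\hat s-\theta\|_p^p \geq \E\av{L_J(\hat s)} \geq \E\langle\tilde L_J(\hat s)\rangle.
\end{align*}
Since $|\tilde L_j| \leq M\eps^p$, it suffices to show that the last quantity, averaged over all assignments of types, is at least $(\Gamma-o(1))\eps^p$.

Let $H^2$ be the squared Hellinger distance between the conditional laws of the two types. It is at most their $L^1$ distance, so $H^2=O(\eps)$. If $g_0=g_1$, the densities differ only on the inner and outer pieces, where they are bounded away from zero and differ by $O(\eps)$. In that case $H^2=O(\eps^2)$.

Fix $z=(x,\sigma)$ and the types of all cells other than that of $x$. Let $\E_j$ denote expectation when $J(x)=j$. For one observation, the two resulting laws have squared Hellinger distance $H^2/N$. For the whole sample, their total variation distance is thus at most $\tau=(mH^2/N)^{1/2}=o(1)$. Hence
\begin{align*}
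  \sum_j\pi_j\E_j\tilde L_j(\hat s(z))
  \geq \E_0\sum_j\pi_j\tilde L_j(\hat s(z))-2M\eps^p\tau
  \geq (\Gamma-2M\tau)\eps^p.
\end{align*}
Averaging over $z$ and the other types completes the proof.
\end{proof}

Applying the lemma with $\eps/(1+\eta)$ in place of $\eps$ and letting $\eta\to0$ gives $\liminf R_p^*/\eps^p\geq\Gamma$, even if coverage is required only on $\mathcal P_p(\eps)$. It remains to verify~\eqref{eq:lagrange}.

\paragraph{Squared error.}
Take
\begin{align*}
  \pi_0=\frac{b}{a+b},\quad \pi_1=\frac{a}{a+b},\quad
  \theta_0=-\frac{\eps}{\sqrt\kappa},\quad \theta_1=\sqrt\kappa\,\eps,\quad t=\frac{\theta_0+\theta_1}{2}.
\end{align*}
Then $0<t<\theta_1$, and
\begin{align*}
  \sum_j\pi_j(s-\theta_j)^2=\eps^2+s^2,\qquad \pi_0a=\pi_1b=\frac h2,\qquad t^2=\frac{\rho^2}{1-\rho^2}\,\eps^2.
\end{align*}
The Lipschitz bound on $D^j$ gives $L_j\geq-\lambda^2b^2/4$. Below we have $\lambda=O(\eps)$, so the first condition in~\eqref{eq:lagrange} holds.

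In regime~(iii), let $g_1=b$ on $[0,\theta_1]$. On this interval,
\begin{align*}
  \bar D(s)=\pi_0a(s-\theta_0)+\pi_1b(s-\theta_1)=h(s-t).
\end{align*}
The function $\bar D$ is nondecreasing and has slope at most $a\leq h$ beyond $\theta_1$. Hence $\bar D(s)\leq h(|s|-t)$ for all $s$. With $\lambda=2t/h$,
\begin{align*}
  \sum_j\pi_jL_j(s)\geq \eps^2+s^2-2t(|s|-t)\geq\eps^2+t^2=\frac{\eps^2}{1-\rho^2}.
\end{align*}

In regime~(ii), let $g_0=g_1=b$ on $[t,\theta_1]$. Then $\bar D(t)=\pi_0a(t-\theta_0)-\pi_1b(\theta_1-t)=0$. So for $s\geq0$ we have $\bar D(s)\leq f(s-t)$, where $f=a$ if $s\leq t$ and $f=b$ otherwise. With $\lambda=4t/(a+b)$, in either case
\begin{align*}
  s^2-\lambda\bar D(s)\geq\lambda ft-\frac{\lambda^2f^2}{4}
  =\frac{\lambda^2}{4}f(a+b-f)=\frac{\lambda^2ab}{4}=(1-\rho^2)t^2=\rho^2\eps^2.
\end{align*}
For $s<0$, the left-hand side is at least its value at zero. Thus $\Gamma=1+\rho^2$.

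\paragraph{Absolute error.}
Fix $\pi_1=\pi\in(0,1/2)$, and take $\theta_0=0$ and $\theta_1=\eps/\pi$. Let $g_1=f$ on $[0,\theta_1]$, where $f=b$ in regime~(iii) and $f=a$ in regime~(ii). In the latter case $g_0=g_1$. With $\bar f=(1-\pi)a+\pi f$, we have $\bar D(s)=\bar fs-f\eps$ on $[0,\theta_1]$. Arguing as before, and using the triangle inequality, we obtain for all $s$
\begin{align*}
  \bar D(s)\leq\bar f|s|-f\eps,\qquad \sum_j\pi_j|s-\theta_j|\geq\eps+(1-2\pi)|s|.
\end{align*}
Take $\lambda=(1-2\pi)/\bar f$. Then $L_j\geq0$, because $D^j(s)\leq a(s-\theta_j)_+$ and $\lambda a\leq1$. So~\eqref{eq:lagrange} holds with $\Gamma=1+(1-2\pi)f/\bar f$. As $\pi\to0$, this tends to $1+f/a$, which is $1+\kappa$ in regime~(iii) and $2$ in regime~(ii).

\paragraph{Symmetric difference.}
The measure of the symmetric difference of two intervals is at most the sum of the two endpoint distances, with equality if the intervals intersect. Upper bounds for $p=1$ therefore carry over to this loss.

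For the lower bounds, replace any output that misses the midpoint of $[\ell(x),u(x)]$ by $[\ell(x),u(x)]$ itself. Under each law in $\mathcal Q$, the discarded interval has conditional coverage at most $1/2$ and symmetric difference at least $1/b-r$. The replacement has coverage $1-\alpha-O(\eps)>1/2$ and symmetric difference $O(\eps)$. The modified method thus satisfies~\eqref{eq:valid} on $\mathcal Q$, has no larger loss, and always intersects the oracle. Lemma~\ref{lem:types} applies to it. \qed

\subsection{Proof of Theorem~\ref{thm:scores}}

We use Lemma~\ref{lem:cal} with $s_0=0$. Note that $\Lambda(w)\leq\kappa^2/w_0^4$.

\paragraph{Upper bound for squared error.}
Let $\tilde D_z$ equal $D_z$ on $[\theta(z)-r,\theta(z)+r]$ and continue it with slope $a$ outside this interval. Let $t$ solve $\langle\tilde D(tw)\rangle=0$, and put $v=tw-\theta$. Then $\tilde D(tw)=fv$ for a function $f$ with values in $[a,b]$. Hence $\av{fv}=0$ and $t=\av{f\theta}/\av{fw}=O(\eps)$. If $v\neq0$, Bessel's inequality for the orthogonal pair $f,v$ gives
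\begin{align*}
  \frac{\av{vw}^2}{\|v\|_2^2\|w\|_2^2}\leq1-\frac{\av{fw}^2}{\|f\|_2^2\|w\|_2^2}\leq1-\frac1{\Lambda(w)}.
\end{align*}
Consequently,
\begin{align*}
  \eps^2\geq\|v-tw\|_2^2\geq\|v\|_2^2-\frac{\av{vw}^2}{\|w\|_2^2}\geq\frac{\|v\|_2^2}{\Lambda(w)}.
\end{align*}
Next, $|D(tw)-\tilde D(tw)|\leq b|v|\mathbf 1\{|v|>r\}\leq bv^2/r$. Together with~\eqref{eq:coverage}, this gives $|\psi(t)|\leq C\eps^2$. Lemma~\ref{lem:cal} and the triangle inequality now yield
\begin{align*}
  R_2(\hat C^w)^{1/2}\leq\Lambda(w)^{1/2}\eps+C(\eps^2+m^{-1/2}).
\end{align*}

\paragraph{Lower bound for squared error.}
We have $\Lambda(w)=\sup_f\sec^2\phi_f$, where $\phi_f$ is the angle between $f$ and $w$. Consider the two functions that equal $a$ on one side and $b$ on the other. They form a fixed angle $\phi_0>0$, so one of them has $\phi_f\geq\phi_0/2$. We may therefore restrict the supremum to functions with $\phi_f\geq\phi_0/2$.

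For such an $f$, let $f_\perp$ be its component orthogonal to $w$, and put $\theta=\eps f_\perp/\|f_\perp\|_2$. Then $|\theta|\leq C\eps$, uniformly in $f$. Construct $P$ from this $\theta$ and the constant profiles $g_z=f(z)$. For $t=\av{f\theta}/\av{fw}=O(\eps)$, we have $\psi(t)=0$ and
\begin{align*}
  \|tw-\theta\|_2^2=\eps^2+\eps^2\frac{\|f_\perp\|_2^2\|w\|_2^2}{\av{fw}^2}=\eps^2\sec^2\phi_f.
\end{align*}
By Lemma~\ref{lem:cal}, $\E(\hat t-t)^2\leq C/m$. By~\eqref{eq:room}, endpoints can cross only if $|\hat t|\geq w_0/b$, which has probability $O(1/m)$. Exchanging them thus changes the risk by $O(1/m)$. Taking the supremum over $f$ gives $R_2(\hat C^w)\geq(\Lambda(w)-o(1))\eps^2$.

\paragraph{The value of $\Lambda$.}
From $(f-a)(b-f)\geq0$ we obtain Kantorovich's inequality,
\begin{align*}
  \av{f^2}\leq(a+b)\av f-ab\leq\frac{(a+b)^2}{4ab}\av f^2.
\end{align*}
Hence $\Lambda(1)\leq1/(1-\rho^2)$. Conversely, let $f$ equal $b$ with probability $a/(a+b)$, and $a$ otherwise, independently on each cell. As $N\to\infty$, Chebyshev's inequality shows that $\av{f^2}-ab$ and $\av{fw}-h\av w$ tend to zero in probability. Since $ab/h^2=1/(1-\rho^2)$,
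\begin{align*}
  \Lambda(w)\geq\frac{1}{1-\rho^2}\,\frac{\av{w^2}}{\av w^2}-o(1).
\end{align*}
This proves all the claims for $p=2$.

\paragraph{Absolute error of CQR.}
Take $w=w_0=1$. We have $|\psi(0)|=2|\av{D(0)}|\leq2b\eps$. By the slope bound in Lemma~\ref{lem:cal}, $\psi$ has a zero $t$ with $|t|\leq\kappa\eps/(1-4\eps/r)$. The same lemma gives
\begin{align*}
  \E\|\hat t-\theta\|_1\leq\eps+|t|+Cm^{-1/2}\leq(1+\kappa+o(1))\eps.
\end{align*}
Conversely, take a union of cells whose probability $\pi_N$ converges to some $\pi\in(0,1/2)$. On this set let $\theta=\eps/\pi_N$ and $g_z=b$. Elsewhere let $\theta=0$ and $g_z=a$. The zero of $\psi$ is then $t=b\eps/((1-\pi_N)a+\pi_Nb)$, and $\|t-\theta\|_1\geq\eps+(1-2\pi_N)t$. As above, replacing $t$ by $\hat t$ and exchanging crossed endpoints changes the risk by $o(\eps)$. Letting $\pi\to0$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:prox}}

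We first construct a variable satisfying~\eqref{eq:key} for any given $z$ and $\lambda\geq0$, and then choose $\lambda$. We omit the index $z$.

\paragraph{Construction.}
For $\mu\in\reals$, let $A(\mu)$ be the set of minimizers of $s\mapsto(s-\mu)^2-2\lambda G(s)$. This function is strictly decreasing for $s-\mu<\lambda a$ and strictly increasing for $s-\mu>\lambda b$. So $A(\mu)$ is a nonempty compact subset of $\mu+[\lambda a,\lambda b]$, and by continuity the map $A$ has a closed graph. The sets
\begin{align*}
  \{\mu:\min A(\mu)+\rho^2\mu\leq\lambda h\},\qquad\{\mu:\max A(\mu)+\rho^2\mu\geq\lambda h\}
\end{align*}
are therefore closed. They are nonempty and cover $\reals$, so they have a common point $\mu$. Let $S$ take the values $\min A(\mu)$ and $\max A(\mu)$, with probabilities chosen so that $\E S=\lambda h-\rho^2\mu$. Equivalently,
\begin{align} \label{eq:fixed}
  \E S-\mu=\lambda h-(1+\rho^2)\mu.
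\end{align}
Both $\E S-\mu$ and $\lambda h$ lie in $[\lambda a,\lambda b]$. Hence $|\mu|\leq\lambda b$ and $|S|\leq2\lambda b$.

\paragraph{Verification of~\eqref{eq:key}.}
Fix $\vartheta$, let $y=\vartheta-\mu$, and let $v$ be the point of $[\lambda a,\lambda b]$ closest to $y$. Then
\begin{align*}
  \lambda[G(\vartheta)-G(\mu+v)]\leq v(y-v).
\end{align*}
This follows from the upper bound on the slope if $y>\lambda b$, and from the lower bound if $y<\lambda a$. Otherwise both sides vanish. Since $S\in A(\mu)$, we also have
\begin{align*}
  (S-\mu)^2-2\lambda G(S)\leq v^2-2\lambda G(\mu+v).
\end{align*}
Finally, $|v-\lambda h|\leq\rho v$, because $h=(1+\rho)a=(1-\rho)b$. These three facts give
\begin{align*}
  (S-\mu)^2+2\lambda[G(\vartheta)-G(S)]
  \leq2vy-v^2\leq2\lambda hy+2\rho v|y|-v^2\leq2\lambda hy+\rho^2y^2.
\end{align*}
Now expand $(S-\vartheta)^2=(S-\mu)^2-2y(S-\mu)+y^2$, take expectations and use~\eqref{eq:fixed}. The left-hand side of~\eqref{eq:key} is at most
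\begin{align*}
  (1+\rho^2)(y^2+2\mu y)=(1+\rho^2)(\vartheta^2-\mu^2)\leq(1+\rho^2)\vartheta^2.
\end{align*}

\paragraph{Choice of $\lambda$.}
Let $I(\lambda)$ be the set of values of $\av{\E G(S)}$ over all families of laws on $[-2b\lambda,2b\lambda]$ that satisfy~\eqref{eq:key}. We have shown that it is nonempty. Condition~\eqref{eq:key} is linear in the laws, and it is preserved when $\lambda$ converges and the laws converge weakly. By weak compactness, $I(\lambda)$ is a compact interval and the map $I$ has a closed graph.

Clearly $I(0)=\{0\}$. For $\lambda>0$, taking $\vartheta=\lambda a/2$ in~\eqref{eq:key} gives
\begin{align*}
  2\lambda\,\E G(S)\geq2\lambda a\vartheta-2\vartheta^2=\lambda^2a^2/2,
\end{align*}
so that $\min I(\lambda)\geq\lambda a^2/4$. The subsets of $[0,4c/a^2]$ on which $\min I(\lambda)\leq c$ and on which $\max I(\lambda)\geq c$ are thus closed and nonempty, and they cover this interval. At a common point, $c\in I(\lambda)$. \qed

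\subsection{Proof of the upper bounds in Theorem~\ref{thm:minimax}}

Regime~(iii) follows from Theorem~\ref{thm:scores}. In the other regimes we use Algorithm~\ref{alg}.

A random $s_0$ can be generated from an independent uniform variable attached to each new point. We regard this variable as an additional covariate, over which $\av{\cdot}$ also averages. The pair $(\hat G,\hat c)$ takes only countably many values, so the choice made in Lemma~\ref{lem:prox} is measurable.

The algorithm is valid, since the remaining observations and the test point are exchangeable given the first half of the data. Lemma~\ref{lem:cal}, applied conditionally on that half, and the bound $|\hat t|\leq4B$ give
\begin{align} \label{eq:second}
  \E\,\hat t_+^{\,p}\leq C\Big(\E\av{D(s_0)}_-^p+m^{-p/2}+\P\big[\|s_0-\theta\|_1>r/8\big]\Big).
\end{align}
In each case we bound $\E\|s_0-\theta\|_p^p$ and show that the right-hand side of~\eqref{eq:second} is $o(\eps^p)$. The triangle inequality then gives the result.

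\paragraph{Regime (i).}
Let $n_x$ be the number of points in the first half with $X_i=x$. By boundedness and the lower bound on the slope of $D_z$, we have $|s_0(z)-\theta(z)|\leq C|D_z(s_0(z))|$. Given $n_x\geq1$, the variable $1-\alpha/2+D_z(s_0(z))$ is the $\lceil(1-\alpha/2)n_x\rceil$-th smallest of $n_x$ uniform variables. Hence
\begin{align*}
  \E(s_0(z)-\theta(z))^2\leq C\,\E\frac1{n_x+1}\leq\frac{CN}{m}=o(\eps^2).
\end{align*}
Since $|\av{D(s_0)}|\leq b\|s_0-\theta\|_1$, Markov's inequality shows that~\eqref{eq:second} is $o(\eps^p)$. This proves both limits in regime~(i).

\paragraph{Notation for regime (ii).}
Put $G_z(s)=D_z(s)-D_z(0)$ and $c=-\av{D(0)}$. With $\tilde c$ as in Algorithm~\ref{alg},
\begin{align*}
  \av{G(\theta)}=c,\qquad|c|\leq b\eps,\qquad\av{D(s)}=\av{G(s)}-c,\qquad\E|\tilde c-c|\leq Cm^{-1/2}.
\end{align*}

\paragraph{Regime (ii), absolute error.}
A minimizer $s_0$ exists, since each coordinate can be lowered to zero or to an observed positive value of $Y_i^\sigma$. In particular, $0\leq s_0\leq2B$.

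Let $\tilde t$ be the correction computed on the first half of the data with initial shift $\theta$ and $w=1$. Lemma~\ref{lem:cal} gives $\E\tilde t^{\,2}\leq C/m$. The shift $(\theta+\tilde t)_+$ misses at most $\alpha n$ points, so
\begin{align*}
  \|s_0\|_1\leq\eps+|\tilde t|,\qquad\|s_0-\theta\|_1\leq2\eps+|\tilde t|.
\end{align*}
Thus $\E\|s_0-\theta\|_1\leq(2+o(1))\eps$, and the probability in~\eqref{eq:second} is $O(1/m)$.

It remains to bound $\E\av{D(s_0)}_-$. For $s\geq0$, let $K_z(s)=\#\{i\leq n:X_i=x,\,0<Y_i^\sigma\leq s\}$, whose mean is $\nu_z(s)=nG_z(s)/N$. The constraint defining $s_0$ reads $(N/n)\av{K(s_0)}\geq\tilde c$. Fix $\eta\in(0,1)$, and let $W_z=\sup_{s\geq0}\{K_z(s)-(1+\eta)\nu_z(s)\}$. Then
\begin{align} \label{eq:overfit}
  -\av{D(s_0)}=c-\av{G(s_0)}\leq|\tilde c-c|+\eta b\|s_0\|_1+\frac Nn\av W.
\end{align}
Suppose that $K_z(s)=k>(1+\eta)\nu_z(s)$ for some $s$. Then at least $k$ points satisfy $X_i=x$, $Y_i^\sigma>0$ and $\nu_z(Y_i^\sigma)\leq k/(1+\eta)$. The number of such points is binomial with mean at most $k/(1+\eta)$. By Chernoff's bound, this event has probability at most $e^{-\eta^2k/6}$. Therefore
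\begin{align*}
  \E W_z\leq\sum_{k\geq1}ke^{-\eta^2k/6}<\infty.
\end{align*}
Since $N/n=o(\eps)$, \eqref{eq:overfit} gives $\E\av{D(s_0)}_-\leq(\eta b+o(1))\eps$. As $\eta$ is arbitrary, \eqref{eq:second} is $o(\eps)$.

\paragraph{Regime (ii), squared error.}
Since $\hat c\leq b\eps$, Lemma~\ref{lem:prox} gives $\lambda\leq C\eps$ and $|s_0|\leq8\kappa^2\eps$. Define
\begin{align*}
  T(z)=\max\{|\theta(z)|,8\kappa^2\eps\},\qquad
  \xi_z=\sup_{|s|\leq T(z)}|\hat G_z(s)-G_z(s)|.
\end{align*}
We claim that $\E\av\xi=o(\eps)$.

Suppose first that $|\theta(z)|\leq r/2$. Then the true density lies in $[a,b]$ on $[-T(z),T(z)]$. On any bin inside this interval, the unclipped histogram is unbiased for the average density, with variance at most $bN/(n\delta\eps)\leq C\delta^2$. Clipping can only reduce its error. Each complete bin thus contributes at most $C\delta\cdot\delta\eps$ to $\E\xi_z$, and there are at most $2T(z)/(\delta\eps)$ of them. The one incomplete bin between $0$ and $s$ contributes at most $b\delta\eps$. So $\E\xi_z\leq C\delta(T(z)+\eps)$.

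If instead $|\theta(z)|>r/2$, then $\xi_z\leq b|\theta(z)|\leq2b\theta(z)^2/r$. Averaging over $z$ gives $\E\av\xi\leq C(\delta\eps+\eps^2)$. This proves the claim, because $\delta\to0$ when $N\ll m\eps$.

Now apply~\eqref{eq:key} for $\hat G$ with $\vartheta=\theta(z)$, and average over $z$:
\begin{align*}
  \|s_0-\theta\|_2^2\leq(1+\rho^2)\eps^2+2\lambda\big(\hat c-\langle\hat G(\theta)\rangle\big)
  \leq(1+\rho^2)\eps^2+2\lambda\big(|\tilde c-c|+\av\xi\big).
\end{align*}
The second inequality holds because $\lambda>0$ implies $0<\hat c\leq\tilde c$. Hence $\E\|s_0-\theta\|_2^2\leq(1+\rho^2+o(1))\eps^2$.

Since $\hat c\geq\min\{\tilde c,c\}$, we also have
\begin{align*}
  \av{D(s_0)}\geq\langle\hat G(s_0)\rangle-\av\xi-c=\hat c-c-\av\xi\geq-|\tilde c-c|-\av\xi.
\end{align*}
So $\E\av{D(s_0)}_-=o(\eps)$. Finally, $\|s_0-\theta\|_1\leq C\eps$ always holds. The probability in~\eqref{eq:second} is therefore zero, and $|\av{D(s_0)}|\leq C\eps$, which gives $\E\av{D(s_0)}_-^2=o(\eps^2)$. Thus~\eqref{eq:second} is $o(\eps^2)$, and the proof is complete. \qed

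\end{document}
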